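# How much of the deficiency term in the posterior bound wears off with time

Claude

*Autonomous unpublished manuscript*

Fix a maximal enumerable semimeasure $M$ on binary strings, and write $KP$ for prefix complexity. For a computable measure $\mu$, the randomness deficiency of $x$ is $d_\mu(x)=\log_2(M(x)/\mu(x))$. Suppose that $x$ has been observed and the data continue to a prolongation $y$ of $x$. Throughout, we assume $\mu(y)>0$. The loss of the predictor $M$ on this continuation is

$$L_\mu(x,y)=\log_2\frac{\mu(y|x)}{M(y|x)}=d_\mu(x)-d_\mu(y).$$

The note [1] bounds this loss by $KPM(\mu|x)+KP(\lceil d_\mu(x)\rceil)$ plus a term logarithmic in $KPM(\mu|x)$. Here $KPM$ is a conditional complexity that can only decrease as $x$ grows. The logarithmic term is removed, for a variant of $KPM$, in [2, Theorem 7].

The deficiency term takes no account of how long the observation has lasted. Does it also wear off with time, and if so, what is left of it?

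We answer this with constant precision. Let $KX(d|n)$ be the largest excess $KP(p)-d$ over the $d$-bit programs $p$ that a universal machine eventually reads, and after which it requests no further bit within its first $n$ steps. The value $n=\infty$ is allowed; Definition 1 gives the details. There are two main results.

First, for every computable $\mu$ and every $x$ with $d=\lceil d_\mu(x)\rceil\ge0$, the term $KP(d)$ can be replaced by $KX(d|\ell(x))$ (Lemma 2).

Second, this function gives the exact worst case for every computable $\mu$ without atoms (Lemma 4). For each sufficiently large constant $C$,

$$\sup\{L_\mu(x,y)\ :\ \ell(x)\ge n,\ |d_\mu(x)-d|\le C\}=KX(d|n)+O(1)\tag{1}$$

for all natural $d,n$, with $O(1)$ independent of $d$ and $n$. Moreover, for every $d$ there is a single $\mu$-random sequence on which the limiting loss recurs forever: its deficiency has upper limit $d+O(1)$ and lower limit $d-KX(d|\infty)+O(1)$.

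No computable waiting time improves the term $KP(d)$ by more than a constant, but in the limit the term can become exponentially smaller (Lemma 5). The outcome depends on the side from which $d$ can be approximated. Let $\Omega$ be Chaitin's number. At deficiency $\lfloor2^k\Omega\rfloor$ the limiting loss is at least $k-O(\log k)$. At deficiency $2^k-\lfloor2^k\Omega\rfloor$ it is only $O(\log k)$. The old term is at least $k-O(1)$ in both cases.

According to [2], the term $KP(d)$ goes back to An. Muchnik and A. Shen. The closest lower bound we know is Novikov's [3]: for computable atomless measures, the upper limit of the deficiency can lie below its supremum by more than the logarithm of the supremum. That drop happens once, and the result does not determine its size at a given level. Predictions can fail to converge on a random sequence for some universal semimeasures [4], and for all universal mixtures [5]. These papers do not determine the size of the oscillation either. Standard facts about complexity and Martin-Löf randomness can be found in [6].

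The new function comes from the following picture. A machine reads its input bit by bit, with no end marker. The inputs on which it halts form an enumerable prefix-free set, so they satisfy $KP(p)\le\ell(p)+O(1)$. But a machine may also stop reading and go on computing; such programs are studied, for instance, in [7]. One cannot recognize that such a program has ended, and its prefix complexity may exceed its length. We measure this excess. Only the times of the read requests matter, so we record them in a tree.

**Definition 1.** A *growing tree* is a computable sequence $T_0\subseteq T_1\subseteq\dots$ of finite sets of strings, each closed under taking prefixes. Put $T_\infty=\bigcup_n T_n$. A string $p$ is a *node* if all its proper prefixes lie in $T_\infty$. For $n\le\infty$, a node is *$n$-pending* if it does not lie in $T_n$.

A growing tree $T$ is *universal* if for every growing tree $T'$ there is a string $u$ such that $up$ is $n$-pending for $T$ whenever $p$ is $n$-pending for $T'$. Fix a universal $T$ and put

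$$KX(d|n)=\max\bigl(\{0\}\cup\{KP(p)-d\ :\ \ell(p)=d,\ p\text{ is $n$-pending}\}\bigr).$$

To obtain a universal tree, take a machine that reads $0^j1$ and then simulates the $j$-th machine step by step on the rest of the input. Let $T_n$ consist of the inputs after which it requests another bit within $n$ steps. Any $T'$ is represented by the machine that, having read $p$, looks for an $s$ with $p\in T'_s$, waits $s$ steps, and then requests a bit. We shall see that the choice of universal tree changes $KX$ by $O(1)$ only.

Clearly $KX(d|n)$ is nonincreasing in $n$, and for each $d$ it eventually equals $KX(d|\infty)$. Also $KX(d|n)\le KP(d)+O(1)$, because $KP(p)\le\ell(p)+KP(\ell(p))+O(1)$.

**Lemma 1.** *Let $a(d,t)\in[0,1]$ be a computable rational-valued function, nonincreasing in $d$ and nondecreasing in $t$. There is a natural $c$ such that for all natural $d,n,t,i$ with*

$$\lfloor2^da(d+1,n)\rfloor\le i\le\lfloor2^da(d,t)\rfloor,$$

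*we have $KP(d,i)\le d+KX(d+c\,|\,n)+O(1)$.*

*Proof.* Put $b(0,s)=1$, $b(1,s)=2$, and $b(d+2,s)=\lfloor2^da(d+1,s)\rfloor+2$. Then, for all $d\ge0$,

$$2b(d+1,s)>\lfloor2^da(d,s)\rfloor+2\ge b(d+2,s).$$

Let $T'_s$ consist of the strings of each length $m\le s$ whose binary value is less than $b(m,s)$. Since $b(m+1,s)\le2b(m,s)$, this is a growing tree.

Let $p$ be the string of length $d+2$ with value $i+2$. We have $b(d+2,n)\le i+2<2b(d+1,t)$, so $p$ is $n$-pending for $T'$. Hence $up$ is $n$-pending for $T$, where $u$ is fixed. The pair $(d,i)$ is computable from $up$, and we can take $c=\ell(u)+2$. ∎

As a first application, let $a(d,t)$ be the $t$-th lower approximation to $\Omega$. Taking $n=t$ large gives $KP(\Omega_{1:d})-d\le KX(d+c|\infty)+O(1)$. The ample excess lemma of Miller and Yu [8] states that $\sum_d2^{d-KP(\omega_{1:d})}<\infty$ for every sequence $\omega$ random for the uniform measure. For $\omega=\Omega$ the terms are computable with oracle $0'$. The relativized coding theorem therefore gives

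$$KP^{0'}(d)\le KX(d|\infty)+O(1).\tag{2}$$

In particular, $KX(d|\infty)$ tends to infinity.

We now recall $KPM$ from [1]. Consider enumerable sets $E$ of triples $\langle p,z,r\rangle$ such that $p$ and $z$ determine $r$, and membership is preserved when $p$ and $z$ are prolonged. For an optimal such $E$, put $KPM(r|z)=\min\{\ell(p):\langle p,z,r\rangle\in E\}$. Let $\mu_q$ be the standard list of enumerable semimeasures, and let $KPM(\mu|z)$ be the minimum of $KPM(q|z)$ over $q$ with $\mu_q=\mu$. Concatenation of descriptions shows that

$$KPM(\langle q,e\rangle|z)\le KPM(q|z)+KP(e)+O(1).\tag{3}$$

For a nonnegative function $f$ on strings, put $\|f\|=\sup_A\sum_{z\in A}f(z)$, where $A$ ranges over finite prefix-free sets. This norm is subadditive and commutes with increasing limits. If $f$ is enumerable and $\|f\|<\infty$, then $f=O(M)$. Indeed, the same supremum restricted to prolongations of $x$ is, up to a constant factor, an enumerable semimeasure that dominates $f$.

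**Lemma 2.** *There is a constant $C$ such that every computable measure $\mu$, string $x$, prolongation $y$ of $x$, and natural $d$ satisfy*

$$L_\mu(x,y)\le KPM(\mu|x)+KX(d\,|\,\ell(x))+KP(\lceil d_\mu(x)\rceil-d)+C.$$

The choice $d=0$ gives the $KPM$ bounds of [1] and [2]. The choice $d=\lceil d_\mu(x)\rceil$ gives the bound announced above.

*Proof.* We begin with the idea. The method of [1] places $2^d\mu$ on the prolongations of all strings of deficiency above $d$. This may use mass $1$ for each $d$, which is why the weight $2^{-KP(d)}$ appears. We show that if only long strings are served, the mass is bounded by the length of an interval $[a(d+1,s),a(d,t)]$. We charge the mass to the dyadic cells covering this interval, and Lemma 1 bounds the complexities of these cells.

Now the details. Let $M_t$ and $\mu_{q,t}$ be computable nondecreasing rational approximations. Regard each output $r$ of $E$ as a pair $\langle q,e\rangle$ with $e$ an integer, and put

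$$\sigma_r(z)=2^{e-2}\mu_q(z),\qquad \sigma_{r,t}(z)=2^{e-2}\Bigl(1-\sum_{\ell(v)=\ell(z),\ v\ne z}\mu_{q,t}(v)\Bigr).$$

These upper approximations are taken from [1]. They are nonincreasing in $t$, are at least $\sigma_r(z)$, and converge to $\sigma_r(z)$ when $\mu_q$ is a measure.

For an infinite binary sequence $\pi$, let $D^\pi_t$ be the set of strings $z$ of length at most $t$ for which some triple $\langle p,z,r\rangle$, with $p$ a prefix of $\pi$, enters $E$ within $t$ steps. The value $r=r(\pi,z)$ is unique, and it is the same for comparable strings $z$. Write $\sigma^\pi_t(z)=\sigma_{r(\pi,z),t}(z)$, and define

$$a^\pi(d,t)=\max_A\sum_{z\in A}\bigl(M_t(z)-2^d\sigma^\pi_t(z)\bigr),$$

where $A$ ranges over the prefix-free subsets of $D^\pi_t$, including the empty one. Let $a(d,t)$ be the average over uniformly distributed $\pi$. At stage $t$ only a computably bounded part of $\pi$ matters, so $a$ satisfies the assumptions of Lemma 1.

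For $s\le t$, put

$$S^\pi_{dst}=\{z\in D^\pi_t\ :\ \ell(z)\ge s,\ M_t(z)>2^{d+1}\sigma^\pi_t(z)\}.$$

Let $f^\pi_{dst}(y)=2^d\sigma_{r(\pi,z)}(y)$ if $y$ has a prefix $z\in S^\pi_{dst}$, and let it be $0$ otherwise. Let $f_{dst}$ be the average over $\pi$. These functions are uniformly enumerable, nonincreasing in $s$, and nondecreasing in $t$. We claim that

$$\|f_{dst}\|\le a(d,t)-a(d+1,s).\tag{4}$$

Fix $\pi$, and let $A$ attain the maximum in $a^\pi(d+1,s)$. Let $B$ consist of the minimal elements of $S^\pi_{dst}$ that have no prefix in $A$. Strings in $A$ have length at most $s$, and strings in $B$ have length at least $s$. Thus $A\cup B$ is prefix-free. By monotonicity of the approximations and the definition of $S^\pi_{dst}$,

$$\sum_{z\in A\cup B}\bigl(M_t(z)-2^{d+1}\sigma^\pi_t(z)\bigr)\ge a^\pi(d+1,s).$$

Using $A\cup B$ in the definition of $a^\pi(d,t)$, we obtain

$$a^\pi(d,t)\ge a^\pi(d+1,s)+2^d\sum_{z\in A\cup B}\sigma^\pi_t(z).$$

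Every element of $S^\pi_{dst}$ has a prefix in $A\cup B$. By the semimeasure inequalities for the $\mu_q$, the last term is therefore at least $\|f^\pi_{dst}\|$. Averaging proves (4).

Next, let $G_{dk}=\{i:KP(d,i)\le k\}$. Call a pair $s\le t$ *good* for $(d,k)$ if all integers from $\lfloor2^da(d+1,s)\rfloor$ to $\lfloor2^da(d,t)\rfloor$ lie in $G_{dk}$. This is an enumerable property. Let $F_{dk}$ be the supremum of $f_{dst}$ over the good pairs, or $0$ if there are none.

Split $G_{dk}$ into maximal runs of consecutive integers. The range of integers of a good pair is nonempty and lies in one run $J$, and then $\|f_{dst}\|\le2^{-d}|J|$ by (4). If $(s,t)$ and $(s',t')$ belong to the same run, so does $(\min(s,s'),\max(t,t'))$, and its function dominates both of theirs. Thus the supremum over one run is an increasing limit and also has norm at most $2^{-d}|J|$. Consequently $\|F_{dk}\|\le2^{-d}|G_{dk}|$.

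The enumerable function $F=\sum_{d,k}2^{d-k}F_{dk}$ now satisfies

$$\|F\|\le\sum_{d,k}2^{-k}|G_{dk}|=2\sum_{d,i}2^{-KP(d,i)}\le2.$$

Hence $F=O(M)$.

Finally, take $\mu,x,y,d$ as in the statement. Put $n=\ell(x)$ and $e=\lceil d_\mu(x)\rceil-d$. By Lemma 1 there is $k=d+KX(d+c|n)+O(1)$ for which every pair $(n,t)$ with $t\ge n$ is good. By (3), some triple $\langle p,x,\langle q,e\rangle\rangle\in E$ has $\mu_q=\mu$ and

$$\ell(p)\le KPM(\mu|x)+KP(e)+O(1).$$

Since $2^{d+e-1}\mu(x)<M(x)$, for large $t$ we have $x\in S^\pi_{dnt}$ for all $\pi$ that begin with $p$. Therefore

$$F(y)\ge2^{d-k}\,2^{-\ell(p)}\,2^{d+e-2}\mu(y).$$

Together with $F=O(M)$, this yields

$$L_\mu(x,y)\le KPM(\mu|x)+KP(e)+KX(d+c|n)+O(1).$$

As $KP(e)=KP(e-c)+O(1)$, this is the statement with $d+c$ in place of $d$. The statements for $0,\dots,c-1$ follow from the one for $c$, because $KX(c|n)$ is bounded. ∎

For the converse, we turn each pending program into a drop of the deficiency.

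**Lemma 3.** *Let $\mu$ be a computable measure without atoms. There is a constant $C$ such that the following holds for every node $p$, with $d=\ell(p)$. Call a string $z$ of positive measure high if $d_\mu(z)\ge d-C$, and low if $d_\mu(z)\le2d-KP(p)+C$.*

1. *If $p$ is $\infty$-pending, some infinite sequence has infinitely many high prefixes and infinitely many low prefixes.*
2. *If $p$ is $n$-pending for a finite $n$, some high string of length at least $n$ has a low prolongation.*

*Proof.* We first describe the plan. We shall *mark* certain strings and make $M$ large on them. Each node $p$ receives a set $X_p$ of measure about $4^{-d}$, on which we can afford the density $2^d$. Inside $X_p$ we search for a path where marks alternate with strings of small deficiency. To defeat the search, $M$ must put mass on a fixed proportion of $X_p$. When $p$ enters the tree, we concentrate our mass in a half of $X_p$ that avoids these places, and pass it to the children of $p$. Thus our mass is reused at every level, whereas the amounts that $M$ spends against different nodes add up. It can therefore spend only $O(2^{-KP(p)})$ against $p$.

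We turn to the construction. Write $[z]$ for the set of infinite prolongations of $z$. All sets of sequences below are finite unions of such cylinders. The absence of atoms gives two facts.

- The measures of the subsets of a set $R$ are dense in $[0,\mu(R)]$, since $\max_{\ell(z)=N}\mu(z)\to0$.
- If $\mu(w)>0$ and $0<\varepsilon<1$, then $w$ has a proper prolongation $v$ with $\varepsilon/4<\mu(v)/\mu(w)<\varepsilon$. To see this, follow the heavier child until the ratio first falls below $\varepsilon$.

Strict inequalities between measures can be verified effectively, so such subsets and strings can be found by search.

*Opening nodes.* Initially only the empty string $\Lambda$ is *open*, and $X_\Lambda$ is the whole space. At stage $s$, we *close* the open nodes that belong to $T_s$, one at a time. Closing $p$ opens $p0$ and $p1$ and assigns to them disjoint subsets of $X_p$ with

$$1-2^{-d-2}\le\frac{4\mu(X_{pb})}{\mu(X_p)}\le1+2^{-d-2},\qquad b=0,1.\tag{5}$$

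Here and below $d=\ell(p)$. Each open node then performs one step of its work. Every node is eventually opened, and multiplying the inequalities (5) gives

$$\tfrac12\,4^{-d}\le\mu(X_p)\le2\cdot4^{-d}.\tag{6}$$

*The work of an open node.* Split $X_p$ into two parts $H_0,H_1$, each of measure greater than $\mu(X_p)/3$. The node performs rounds $j=0,1,2,\dots$ in succession, and round $j$ takes place in $H_{j\bmod2}$. The alternation keeps the last completed round undisturbed while the next is in progress.

Each round builds its own prefix-free set of strings called *blocks*, initially empty. Let $W$ be the union of their cylinders; it will only grow during the round. The round first chooses finitely many disjoint cylinders $[x]\subseteq H_{j\bmod2}$ of positive measure and of total measure greater than $\mu(X_p)/4$. These strings $x$ must be longer than every string marked so far. The round then calls the following procedure on each $x$ in turn, and is completed when all these calls have returned.

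> **Cover$(x)$.** Mark $x$ with level $d$, and repeat the following.
>
> Search in parallel for a verification of $\mu(W\cap[x])>\mu(x)/2$, and for a finite family of disjoint cylinders $[w]\subseteq[x]\setminus W$ of positive measure whose total measure exceeds $\mu(x)/4$. At least one search succeeds. If the verification is found first, return.
>
> Otherwise *treat* the strings $w$ of the family one after another. To treat $w$, choose a prolongation $y_w$ of $w$ and a prolongation $x_w$ of $y_w$ with
> $$\frac18<\frac{\mu(y_w)}{\mu(w)}<\frac12,\qquad 2^{-d-3}<\frac{\mu(x_w)}{\mu(y_w)}<2^{-d-1}.$$
> Call Cover$(x_w)$, and in parallel try to verify $M(y_w)>2^j\mu(y_w)$. If the call returns first, the treatment ends. If the inequality is verified first, abort the call and all its subcalls, discard the blocks that prolong $w$, declare $w$ a block, and end the treatment.

Marks are never removed. We need two properties of this procedure.

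(a) *A call that neither returns nor is aborted contains a treatment that never ends.* A finished treatment of $w$ adds at least $\mu(x_w)/2>2^{-d-7}\mu(w)$ to $\mu(W)$. Thus each fully treated family adds at least $2^{-d-9}\mu(x)$, and this can happen only finitely often.

(b) *While $p$ is open, let $w$ be a block of its last completed round. Then every marked proper prolongation of $w$ prolongs $x_w$.* Marks made before this round are too short. Later marks of other nodes lie outside $X_p$, and those of the next round lie in the other part of $X_p$. It remains to consider marks of the round itself.

When the treatment of $w$ begins, $[w]$ is disjoint from $W$. At that moment, each mark whose call is still running is a prefix of $w$. Each mark whose call has returned or been aborted has a cylinder meeting $W$, so it does not prolong $w$. Marks made during the treatment prolong $x_w$. After the treatment $[w]\subseteq W$, and new marks lie outside $W$. This proves (b).

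*Closing a node.* Suppose that $p$ is closed at stage $s$. Stop its work and take the blocks of its last completed round; if no round was completed, there are no blocks. Choose $N\ge s$ greater than the lengths of all marks and blocks, and such that $X_p$ is a union of cylinders of length $N$.

Call a string $v$ of length $N$ *plain* if $[v]$ lies in $X_p$ and outside the blocks. Mark all plain strings with level $d$. The blocks and plain strings are the *cells* of $p$; their cylinders partition $X_p$.

In each cell $v$ choose a set $R_v\subseteq[v]$ with

$$\mu(v)/2\le\mu(R_v)\le\mu(v)/2+\eta,$$

where the rational $\eta>0$, multiplied by the number of cells, is less than $2^{-d-5}\mu(X_p)$. For a block $w$, require also that $R_w$ avoid $[y_w]$. This is possible because $\mu(y_w)<\mu(w)/2$. Plain cells of measure zero cause no difficulty: in parallel with the search, try to verify $\mu(v)<\eta$, and in that case take $R_v=[v]$.

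Put $X'_p=\bigcup_vR_v$, and split $X'_p$ into two sets $X_{p0},X_{p1}$ satisfying (5). Also put $Y_p=\bigcup_w[x_w]$, the union being over the blocks. Then $\mu(Y_p)\le2^{-d-2}\mu(X_p)$. This completes the construction.

*Marked strings are high.* At any moment, consider the measure

$$\nu=\sum_{p\text{ open}}2^{\ell(p)}\mu|_{X_p}+\sum_{p\text{ closed}}2^{\ell(p)}\mu|_{Y_p}.$$

The open nodes form a prefix-free set, so by (6) the first sum has mass at most $2$. There are at most $2^d$ nodes of length $d$, so the second has mass at most $\sum_d2^{-d-1}=1$.

We claim that $\nu([x])\ge2^m\mu(x)$ whenever $x$ has been marked with level $m$. This holds when the mark is made. Closing $p$ replaces the summand $2^d\mu|_{X_p}$ by

$$2^{d+1}\mu|_{X'_p}+2^d\mu|_{Y_p}.$$

Let $x$ be any existing mark. If $x$ properly prolongs a block, then $[x]\subseteq Y_p$ by (b). Otherwise $[x]\cap X_p$ is a union of cylinders of cells, and $X'_p$ contains at least half of its measure. In neither case does $\nu([x])$ decrease, which proves the claim.

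Let $g(x)$ be the supremum of $2^m\mu(x)$ over the levels $m$ with which $x$ is marked, and $0$ for unmarked $x$. Then $g$ is enumerable and $\|g\|\le3$, so $g=O(M)$. For a suitable $C$, every string of positive measure marked by $p$ is therefore high for $p$.

*Nodes that are never closed.* In a completed round $j$ of $p$, the blocks have total measure greater than $\mu(X_p)/8$. Hence

$$\sum_{w\text{ block}}M(y_w)>2^j\mu(X_p)/64\ge2^{j-2d-7}.$$

At any moment, collect the strings $y_w$ of the blocks from the last completed rounds of all nodes. Their cylinders are pairwise disjoint. For one node this holds because its blocks are incomparable. Incomparable nodes have disjoint sets $X_p$. Finally, the descendants of $p$ work inside $X'_p$, which avoids the cylinders collected from $p$.

Let $h(p)$ be the supremum of $2^{j-2\ell(p)-7}$ over the completed rounds of $p$, or $0$ if there are none. We have shown that the enumerable function $h$ satisfies $\sum_ph(p)\le1$. By the coding theorem, every completed round of $p$ has $j\le2d-KP(p)+O(1)$.

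If $p$ is $\infty$-pending, it is never closed, so it starts a round that it never completes. This round also has $j\le2d-KP(p)+O(1)$; for $j=0$, use $KP(p)\le2d+O(1)$.

One of the outermost calls of this round never returns. By (a), it contains an endless treatment of some $w$. For this $w$ we have $M(y_w)\le2^j\mu(y_w)$, and Cover$(x_w)$ neither returns nor is aborted. Applying (a) repeatedly gives an infinite chain in which low strings $y_w$ alternate with high strings $x_w$. This proves statement 1, and also statement 2 for nodes that are never closed.

*Nodes that are closed.* When $p$ is closed, partition the set $\bigcup_{v\text{ plain}}([v]\setminus R_v)$ into finitely many cylinders of length at least $N$. Let $Z_p$ be the corresponding set of strings. The plain cells cover at least one of $H_0,H_1$, so

$$\sum_{y\in Z_p}\mu(y)\ge\Bigl(\frac16-\frac1{32}\Bigr)\mu(X_p)\ge4^{-d}/16.$$

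These cylinders lie in $X_p\setminus X'_p$, and such differences are disjoint for different nodes. Thus $h'(p)=\sum_{y\in Z_p}M(y)$, taken as $0$ if $p$ is never closed, is enumerable with total sum at most $1$. Hence $h'(p)=O(2^{-KP(p)})$.

Comparing the two sums, we find $y\in Z_p$ with $\mu(y)>0$ and $d_\mu(y)\le2d-KP(p)+O(1)$. Its prefix of length $N$ is marked and hence high. If $p$ is $n$-pending, it is closed at a stage $s>n$, so $N>n$. This completes statement 2. ∎

**Lemma 4.** *Let $\mu$ be a computable measure without atoms. There is a constant $C$ such that the following holds for every natural $d$.*

1. *For every natural $n$ there are a string $x$ and a prolongation $y$ of $x$ with*
$$\ell(x)\ge n,\qquad|d_\mu(x)-d|\le C,\qquad L_\mu(x,y)\ge KX(d|n)-C.$$
2. *There is a sequence $\omega$, Martin-Löf random for $\mu$, with*
$$\Bigl|\limsup_m d_\mu(\omega_{1:m})-d\Bigr|\le C,\qquad\Bigl|\liminf_m d_\mu(\omega_{1:m})-\bigl(d-KX(d|\infty)\bigr)\Bigr|\le C.$$

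*Proof.* By (2), only finitely many $d$ have $KX(d|\infty)=0$. Any fixed $\mu$-random sequence and its prefixes serve for those $d$, once $C$ is large enough. For all other $d$, each value $KX(d|n)$ is attained by an $n$-pending node.

Apply Lemma 3 to such a node. We get $x$ and $y$ with $\ell(x)\ge n$, $d_\mu(x)\ge d-O(1)$, and $d_\mu(y)\le d-KX(d|n)+O(1)$. Put $e=\lceil d_\mu(x)\rceil-d$. Since $\mu$ is fixed, Lemma 2 gives

$$e+KX(d|n)-O(1)\le L_\mu(x,y)\le KX(d|n)+KP(e)+O(1).\tag{7}$$

As $KP(e)=O(\log(|e|+2))$, the number $e$ is bounded above. This proves statement 1.

For statement 2, take the sequence $\omega$ that Lemma 3 provides for a node attaining $KX(d|\infty)$. Choose $n$ with $KX(d|n)=KX(d|\infty)$. Every prefix $x$ of $\omega$ of length at least $n$ has a low prolongation, so (7) gives $d_\mu(x)\le d+O(1)$. Infinitely many prefixes are high, so the upper limit is $d+O(1)$. In particular, $\omega$ is random by the Levin–Schnorr theorem.

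The low prefixes show that the lower limit is at most $d-KX(d|\infty)+O(1)$. Lemma 2, applied to one high prefix of length at least $n$, gives the reverse inequality. ∎

Lemmas 2 and 4 together prove (1). This is optimality for a fixed atomless measure, in terms of the deficiency and a lower bound on the length. We make no claim that the term $KPM(\mu|x)$ is optimal.

It remains to compare $KX$ with the usual complexity.

**Lemma 5.**

1. *For all natural $d,d'$ and all $n\le\infty$,*
$$KX(d|n)\le KX(d'|n)+KP(d-d')+O(1),$$
*even if the two sides are defined by different universal trees.*
2. *For every total computable $f\colon\mathbb N\to\mathbb N$, we have $KX(d|f(d))=KP(d)+O(1)$.*
3. *Let $d_{k,s}$ be a computable array of natural numbers with finite limits $d_k=\lim_sd_{k,s}$. If the array is nondecreasing in $s$, then*
$$KX(d_k|\infty)\ge KP(d_k)-KP(k)-O(1).$$
*If it is nonincreasing in $s$, then*
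$$KX(d_k|\infty)\le KP(k)+O(1).$$

*Proof.* For statement 1 with finite $n$, take $x,y$ from Lemma 4 for the uniform measure and the first tree. Apply Lemma 2 to them with $d'$ and the second tree. Letting $n$ grow gives the case $n=\infty$.

By statement 1, the shift of length in the definition of universality costs only a constant. Hence, for any fixed growing tree, its $n$-pending nodes satisfy

$$KP(p)-\ell(p)\le KX(\ell(p)|n)+O(1).\tag{8}$$

The coding theorem gives $\sum_{\ell(p)=d}2^{-KP(p)}=O(2^{-KP(d)})$. Thus any set of $2^{d-j}$ strings of length $d$ contains a string with

$$KP(p)-d\ge KP(d)-j-O(1).\tag{9}$$

For statement 2, enumerate the full binary tree so slowly that strings of length $d$ enter after stage $f(d)$. They are all $f(d)$-pending, and we apply (8) and (9) with $j=0$.

Suppose that the array in statement 3 is nondecreasing. Enumerate the proper prefixes of all strings $vz$ such that $v$ is a prefix-free description of some $k$ and $\ell(vz)\le d_k$. This gives a growing tree. Let $v$ be a shortest description of $k$. If $\ell(v)\le d_k$, all its prolongations of length $d_k$ are $\infty$-pending, and we apply (8) and (9) with $j=KP(k)$. If $\ell(v)>d_k$, then $KP(d_k)\le KP(k)+O(1)$ and there is nothing to prove.

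Suppose now that the array is nonincreasing. Let $Q_k$ be the set of strings $p$ for which there is a stage $s$ such that $\ell(p)=d_{k,s}$, all proper prefixes of $p$ lie in $T_s$, and $p\notin T_s$. This set is enumerable given $k$, and contains every $\infty$-pending node of length $d_k$.

It is also prefix-free. Suppose that $p$, with witness $s$, is a proper prefix of $p'$, with witness $s'$. Then $p\in T_{s'}\setminus T_s$, so $s<s'$. This gives $\ell(p')=d_{k,s'}\le d_{k,s}=\ell(p)$, a contradiction. Therefore $KP(p)\le\ell(p)+KP(k)+O(1)$ for all $p\in Q_k$. ∎

The example given at the beginning follows. The numbers $\lfloor2^k\Omega\rfloor$ are approximable from below, and the numbers $2^k-\lfloor2^k\Omega\rfloor$ are approximable from above. Each determines $\Omega_{1:k}$ with $O(1)$ additional bits, so each has complexity at least $k-O(1)$. By Lemma 5, the limiting loss is at least $k-KP(k)-O(1)$ at the first level and at most $KP(k)+O(1)$ at the second.

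**References**

[1] The source note for this paper, which introduces the prefix monotonically conditional complexity $KPM$ (its Definition 1) and bounds $\log_2(\mu(y|x)/M(y|x))$ (its Lemmas 1 and 2).

[2] A. Chernov, M. Hutter, J. Schmidhuber. Algorithmic complexity bounds on future prediction errors. *Information and Computation* 205, 2007. arXiv:cs/0701120.

[3] G. Novikov. Relations between randomness deficiencies. arXiv:1608.08246, 2016.

[4] M. Hutter, An. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science* 382, 2007. arXiv:0708.2319.

[5] T. Lattimore, M. Hutter. On Martin-Löf (non-)convergence of Solomonoff's universal mixture. *Theoretical Computer Science* 588, 2015.

[6] A. Shen, V. Uspensky, N. Vereshchagin. *Kolmogorov Complexity and Algorithmic Randomness.* American Mathematical Society, 2017.

[7] V. Becher, S. Figueira, A. Nies, S. Picchi. Program size complexity for possibly infinite computations. *Notre Dame Journal of Formal Logic* 46, 2005.

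[8] J. S. Miller, L. Yu. On initial segment complexity and degrees of randomness. *Transactions of the American Mathematical Society* 360, 2008.
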